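# ON ANTICHAINS AND EMPIRIC DISTRIBUTIONS UNDER TOTAL POSITIVITY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $\mu$ be a totally positive (MTP$_2$) probability measure on $\mathbb R^k$, $1\le k\le\infty$. No density is assumed. Let $A$ be a Borel set in which any two comparable points differ by at most $\delta\ge0$ in each coordinate. We prove that
$$\mu(A)\le 400\,(\log_2 1/Q)^{-1/2},$$
where $Q$ is the supremum of the measures of cubes of side $3\delta$. The bound does not depend on the dimension, and its order is best possible. Up to constants, it extends Sperner's theorem and the Kolmogorov–Rogozin inequality (with a common scale) from independent to totally positive variables. The main tool is a lower bound for the probability of a two-sided box. We also show that, for finite $k$, the empiric distributions of every totally positive law converge uniformly over the lower layers.

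**2. Introduction.** Blum [3] proved that the empiric distributions of an absolutely continuous law converge uniformly over the monotone sets, and he conjectured that absolute continuity could be dropped. As is well known, it cannot. If $\mu$ is uniform on a segment of the line $x_1+x_2=1$, the smallest lower layer containing the sample has $\mu$-measure zero. The obstacle is an antichain which carries diffuse mass. Blum excludes it by counting grid squares, and later authors exclude it by hypothesis (see DeHardt [5] and Steele [19]). This leaves the question of which kinds of dependence force antichains to be small, and how small they must then be.

For independent coordinates there are classical answers which do not deteriorate with the dimension. They include the theorems of Sperner [18] and Erdős [6], Lévy's theorem on the atoms of a random series [12], and the Kolmogorov–Rogozin inequality [16]. Aizenman, Germinet, Klein and Warzel [2] and Yehuda and Yehudayoff [21] treat antichains under more general product measures.

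For dependent coordinates the closest results known to us are the following two. Kahn and Saks [10] proved that an antichain occupies a vanishing proportion of a large finite distributive lattice. Chang [4] obtained the Littlewood–Offord bound $O(k^{-1/2})$ for Ising models. He allows interactions and coefficients of either sign, but his constant depends on a bound for the interactions and fields. In this note we give one bound for all totally positive laws.

Order $\mathbb R^k$ coordinatewise, and give it the product topology when $k=\infty$. An *upper half-space* is a set $\{x_i>t\}$ or $\{x_i\ge t\}$. A *box* is a finite intersection of upper half-spaces and their complements. We call $\mu$ *totally positive* if, for every finite list of upper half-spaces, the joint law $\nu$ of their indicators satisfies
$$\nu(\xi\vee\eta)\,\nu(\xi\wedge\eta)\ge\nu(\xi)\,\nu(\eta). \tag{2.1}$$
This property is preserved by conditioning on a box, as one sees by adding to the list the half-spaces which define the box.

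By the four functions theorem [1], [11], the property holds whenever $\mu$ has a density satisfying (2.1) with respect to a finite product of $\sigma$-finite measures. Examples are product measures, ferromagnetic Ising models in arbitrary fields, Gaussian laws whose inverse covariance is nonpositive off the diagonal, and uniform laws on finite sublattices.

A Borel set $A$ is a *$\delta$-antichain* if $x,y\in A$ and $x\le y$ imply $y_i-x_i\le\delta$ for all $i$. Thus a $0$-antichain is an ordinary antichain. The concentration function of $\mu$ is
$$Q_\mu(\delta)=\sup_c\ \mu\{x: c_i\le x_i\le c_i+\delta\text{ for all }i\},$$
so that $Q_\mu(0)$ is the mass of the largest atom. All logarithms are to the base 2.

**THEOREM 1.** *Let $\mu$ be totally positive on $\mathbb R^k$, $1\le k\le\infty$, and let $\delta\ge0$. Then every $\delta$-antichain $A$ satisfies*
$$\mu(A)\le\frac{400}{\sqrt{\log\,(1/Q_\mu(3\delta))}}. \tag{2.2}$$
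*The right side is read as $0$ when $Q_\mu(3\delta)=0$, and as $\infty$ when $Q_\mu(3\delta)=1$.*

For $k$ fair coins, $Q_\mu(0)=2^{-k}$ and the middle layer has measure asymptotic to $\sqrt{2/(\pi k)}$. Hence the order of (2.2) cannot be improved. The uniform law on $[0,\delta]^k$ shows that $3\delta$ cannot be replaced by $c\delta$ with $c<1$.

**COROLLARY 1.** *Let $X$ have a totally positive law $\mu$ on $\mathbb R^k$, $k<\infty$. Let $\varphi$ be a Borel function with $\varphi(y)-\varphi(x)\ge\max_i(y_i-x_i)$ whenever $x\le y$; for instance, $\varphi(x)=\sum c_ix_i$ with all $c_i\ge1$. Then for $0<\delta\le L$,*
$$\sup_t P\{t\le\varphi(X)\le t+L\}\le\frac{1600\,L}{\delta\sqrt{\log\,(1/Q_\mu(\delta))}}.$$

If the coordinates are independent, with concentration functions $Q_i$, then $\log(1/Q_\mu)\ge\sum(1-Q_i)$. We thus recover the Kolmogorov–Rogozin inequality at the scale $\delta$.

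For a ferromagnet, Theorem 1 bounds every antichain in terms of the probability of the ground state alone, however strong the interactions and fields may be. For the uniform law on a distributive lattice it gives a quantitative form of the theorem of Kahn and Saks.

**COROLLARY 2.** *Let $\mu$ be totally positive on $\mathbb R^k$, $1\le k\le\infty$. Every Borel antichain which contains no atom of $\mu$ is null. In particular, if $X=(X_1,X_2,\dots)$ is totally positive and $\sum X_i$ converges almost surely, then the sum has an atom if and only if $X$ has one.*

For independent terms the last statement is Lévy's theorem.

The FKG inequality [7] bounds the probability of a one-sided box from below. It says nothing about two-sided boxes, because the upper and lower constraints are negatively correlated. The principal step in the proof of Theorem 1 is a lemma which overcomes this difficulty. Its simplest case resembles Šidák's inequality for symmetric Gaussian boxes [17], but it requires no symmetry.

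**THEOREM 2.** *Let $X$ be totally positive in $\mathbb R^k$, $1\le k\le\infty$. If $P\{X_i<b_i\}\le\frac13$ and $P\{X_i>c_i\}\le\frac13$ for every $i$, then*
$$P\{b_i\le X_i\le c_i\text{ for all }i\}\ \ge\ 2^{-9\sum_iP\{X_i\notin[b_i,c_i]\}}.$$

Finally we return to Blum's conjecture. A *lower layer* is a Borel set which contains, with each of its points $x$, every $y\le x$. Blum's class $\mathfrak A_1$ is slightly larger, since it requires this only when $y_i<x_i$ for all $i$. Let $\mu_n$ be the empiric distribution of $n$ independent observations from $\mu$, and let $\Delta_n(\mu)$ be the supremum of $|\mu_n(A)-\mu(A)|$ over lower layers. Let $\lambda$ be the uniform law on $(0,1)^k$.

**THEOREM 3.** *Let $\mu$ be totally positive on $\mathbb R^k$, $k<\infty$. Samples from $\mu$ and $\lambda$ can be coupled so that $\Delta_n(\mu)\le\Delta_n(\lambda)$ for all $n$. Hence $\Delta_n(\mu)\to0$ almost surely. If the marginals of $\mu$ are continuous, the same holds with both suprema taken over $\mathfrak A_1$.*

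Theorem 3 is much easier than Theorem 1. It rests on the standard construction of a random vector by conditional quantiles (see [14]). It does not cover Blum's classes of mixed orientation, for which the uniform law on a diagonal segment is a counterexample.

**3. Proof of Theorems 1 and 2.** We cut the space repeatedly by half-spaces. Lemma 2 shows that an antichain of measure $\alpha$ allows only $O(\alpha^{-2})$ successive balanced cuts. Related decision tree arguments for monotone Boolean functions appear in O'Donnell and Servedio [15]. For the uniform law on a distributive lattice little more is needed, since a balanced cut always exists, by a theorem of Linial and Saks [13]. A general totally positive law may admit no balanced cut although all its atoms are extremely small. Lemma 3 deals with that situation.

**LEMMA 1.** *Let $\mu$ be totally positive, and let $H$ be an upper half-space with $0<\mu(H)<1$. There are random vectors $X\le Y$ with laws $\mu(\cdot\mid H^c)$ and $\mu(\cdot\mid H)$.*

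PROOF. Enumerate the half-spaces $\{x_i>t\}$ with $t$ rational, and let $\xi$ be the vector of indicators of the first $r$ of them. By the FKG inequality, every increasing function of $\xi$ is nonnegatively correlated with $1_H$. Strassen's theorem [20] then gives a coupling of the two conditional laws with $\xi(X)\le\xi(Y)$. The couplings of two fixed laws form a weakly compact set. A limit point as $r\to\infty$ gives measure zero to each open set $\{x_i>t>y_i\}$ with $t$ rational, and so is carried by $\{x\le y\}$. ∎

By inner regularity it suffices to prove (2.2) for a compact $\delta$-antichain $K$ of positive measure. Let $K^+$ be the set of points which are $\ge$ some point of $K$, and $K^-$ the set of points which are $\le$ some point of $K$. Both sets are closed, and $A=K^+\cap K^-$ is a $\delta$-antichain containing $K$. We work with this $A$.

Define $f=0$ outside $K^+$, $f=\frac12$ on $A$, and $f=1$ on $K^+\setminus K^-$. Then $f$ is increasing, and
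$$f(y)-f(x)\ge\tfrac12\,|1_A(y)-1_A(x)|\qquad(x\le y). \tag{3.1}$$
Put $\alpha=\mu(A)$, $\pi=\mu(\cdot\mid A)$, and $a(B)=\mu(A\mid B)$. Since $\pi(B)=a(B)\mu(B)/\alpha$, every family of disjoint boxes satisfies
$$\sum_{B:\ a(B)<c\alpha}\pi(B)\le c\qquad(c>0). \tag{3.2}$$

Let $B$ be a box with $\pi(B)>0$. A *cut* divides it into $B_1=B\cap H$ and $B_0=B\setminus H$, where $H$ is either $\{x_i>t\}$ or $\{x_i<t\}$. Put $H'=\{x_i\le t-\delta\}$ in the first case and $H'=\{x_i\ge t+\delta\}$ in the second. The *weight* of the cut is
$$w(B)=\pi(H\mid B)\,\pi(H'\mid B)^2.$$

**LEMMA 2.** *Let a finite tree of boxes be obtained from $\mathbb R^k$ by successive cuts. Then*
$$\sum_B\pi(B)\,a(B)\,w(B)\le1/\alpha,$$
*where the sum is over the boxes which are cut.*

PROOF. Consider a cut of positive weight. Write $p=\pi(H\mid B)$, $r=\pi(H'\mid B)$, $\kappa=r/(1-p)$, and $a_j=a(B_j)$ for $j=0,1$.

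Suppose that $H=\{x_i>t\}$. Lemma 1, applied to $\mu(\cdot\mid B)$, gives $X\le Y$ with laws $\mu(\cdot\mid B_0)$ and $\mu(\cdot\mid B_1)$. If $X\in A\cap H'$, then $Y_i-X_i>\delta$ and hence $Y\notin A$. Therefore
$$P\{X\in A,\ Y\in A\}\le\min\{(1-\kappa)a_0,\ a_1\}\le\sqrt{(1-\kappa)a_0a_1}.$$
Let $d(B)$ be the absolute difference of the $\mu$-means of $f$ on $B_0$ and $B_1$. By (3.1),
$$d(B)\ge\tfrac12(a_0+a_1)-\sqrt{(1-\kappa)a_0a_1}\ge\tfrac12\kappa\sqrt{a_0a_1}.$$
The same estimate holds for $H=\{x_i<t\}$, with the roles of $X$ and $Y$ exchanged. Consequently
$$\frac{\mu(B_0)\mu(B_1)}{\mu(B)}\,d(B)^2\ \ge\ \frac{\kappa^2}{4}\,\alpha\,a(B)\,\pi(B)\,p(1-p)\ \ge\ \frac\alpha4\,\pi(B)\,a(B)\,w(B).$$
The left side is the contribution of this cut to the variance of the martingale of conditional means of $f$. These contributions sum to at most $\operatorname{Var}_\mu f\le\frac14$. ∎

We write $\operatorname{Ent}$ for Shannon entropy, $h$ for the binary entropy function, and $D(\rho\|\nu)$ for relative entropy.

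**LEMMA 3.** *Let $\nu$ be a law on $\{0,1\}^m$ satisfying (2.1), and let $z\in\{0,1\}^m$. Let $\xi$ have an arbitrary law $\rho$ on $\{0,1\}^m$, and put*
$$p_j=P\{\xi_j\ne z_j\mid\xi_1,\dots,\xi_{j-1}\}.$$
*Suppose that the numbers $\theta_j\in(0,1]$ satisfy*
$$E\min(p_j/\theta_j,\,1)\le\tfrac13\qquad(1\le j\le m). \tag{3.3}$$
*Then*
$$\log\frac1{\nu(z)}\le3D(\rho\|\nu)+3\sum_j\theta_j.$$

Condition (3.3) allows $p_j$ to be arbitrary on an event of small fixed probability. This will be essential.

The idea is to transform three samples into a minimum, a median and a maximum, so that the median equals $z$ and the other two keep nearly all the entropy. Sequential couplings were used with entropy to prove the four functions theorem in [9]. Gilmer [8] bounds the entropy of a union by conditioning on the past of both samples. The additional step here is that the three samples are coupled afresh before each coordinate is treated.

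PROOF. We may assume that $D(\rho\|\nu)<\infty$. Put $F=-\log\nu$. Three applications of (2.1) show that the sum of the values of $F$ at three vectors does not increase when they are replaced by their coordinatewise minimum, median and maximum. Also $EF(Y)\ge\operatorname{Ent}(Y)$ for every random vector $Y$, since relative entropy is nonnegative.

*Step 1. A representation of $\rho$.* Let $u_1,\dots,u_m,v_1,\dots,v_m$ be independent and uniform on $(0,1)$. Define $Y$ recursively as follows. Evaluate $p_j$ at $Y_1,\dots,Y_{j-1}$, and put
$$s_j=1\{v_j<p_j/\theta_j\}\,\max(p_j,\theta_j),\qquad q_j=|z_j-s_j|,\qquad Y_j=1\{u_j<q_j\}.$$
Given $Y_1,\dots,Y_{j-1}$, the probability that $Y_j\ne z_j$ is $\min(p_j/\theta_j,1)\max(p_j,\theta_j)=p_j$. Thus $Y$ has law $\rho$. By (3.3),
$$P\{q_j\ne z_j\}\le\tfrac13. \tag{3.4}$$

For $0\le t,\theta\le1$ we have $h(t\theta)-t\,h(\theta)\le\theta$. Indeed, let $V$ and $W$ be independent bits with means $t$ and $\theta$. The left side is the mutual information $I(VW;V)$, which is at most $I(VW,W;V)=\theta h(t)$. Using this with $t=p_j/\theta_j$ when $p_j<\theta_j$, we get $Eh(q_j)\ge Eh(p_j)-\theta_j$. By the chain rule,
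$$\sum_jEh(q_j)\ge\operatorname{Ent}(\rho)-\sum_j\theta_j. \tag{3.5}$$

*Step 2. Recoupling and sorting.* A *vector of stage $i$* is a random element of $\{0,1\}^m$ built from a random seed $\omega$ and from uniform variables $u_{i+1},\dots,u_m$, all independent, in the following way. Its first $i$ coordinates are functions of $\omega$. For $j>i$, its $j$th coordinate is the indicator that $u_j$ is less than a *threshold*, which is a $[0,1]$-valued function of $\omega,u_{i+1},\dots,u_{j-1}$. The vector $Y$ of Step 1 is of stage 0, with seed $(v_1,\dots,v_m)$ and thresholds $q_j$.

We claim that for each $i=0,\dots,m$ there are vectors $Y^1,Y^2,Y^3$ of stage $i$, with thresholds $q^1_j,q^2_j,q^3_j$, such that

i) $Y^1_j\le z_j$, $\ Y^2_j=z_j$, $\ Y^3_j\ge z_j$ for $j\le i$;

ii) $\sum_bEF(Y^b)\le3EF(Y)$;

iii) for each $j>i$, the average of the laws of $q^1_j,q^2_j,q^3_j$ is the law of $q_j$;

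iv) $\sum_b\operatorname{Ent}(Y^b_1,\dots,Y^b_i)\ge3\sum_{j\le i}Eh(q_j)$.

None of these conditions involves the joint law of the three vectors. For $i=0$ take three copies of $Y$.

Suppose that the claim holds for some $i<m$. The event $G_b=\{q^b_{i+1}\ne z_{i+1}\}$ depends only on the seed $\omega^b$ of $Y^b$. By iii) and (3.4), $\sum_bP(G_b)\le1$. We can therefore couple the seeds so that $G_1,G_2,G_3$ are disjoint. To do so, choose a label $J\in\{0,1,2,3\}$ with $P\{J=b\}=P(G_b)$ for $b=1,2,3$. Then draw $\omega^b$ conditioned on $G_b$ if $J=b$, and on its complement otherwise.

Use the same variables $u_{i+1},\dots,u_m$, independent of the seeds, for all three vectors. Let $\tilde Y^1\le\tilde Y^2\le\tilde Y^3$ be their coordinatewise minimum, median and maximum.

By i), sorting leaves the first $i$ coordinates unchanged. For $j>i$ we have $\tilde Y^b_j=1\{u_j<\tilde q^b_j\}$, where $\tilde q^1_j\le\tilde q^2_j\le\tilde q^3_j$ are the three thresholds in increasing order. Hence the new vectors are of stage $i+1$, with seed $(\omega^1,\omega^2,\omega^3,u_{i+1})$.

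Sorting preserves ii). It preserves iii) because it only permutes the thresholds. At least two of the thresholds $q^b_{i+1}$ equal $z_{i+1}$, so $\tilde Y^2_{i+1}=z_{i+1}$, which gives i). Finally, the first $i$ coordinates are functions of $(\omega^1,\omega^2,\omega^3)$, and conditioning does not increase entropy. Therefore
$$\sum_b\operatorname{Ent}(\tilde Y^b_{i+1}\mid\tilde Y^b_1,\dots,\tilde Y^b_i)\ \ge\ \sum_bEh(\tilde q^b_{i+1})\ =\ \sum_bEh(q^b_{i+1})\ =\ 3Eh(q_{i+1}).$$
This gives iv) and completes the induction.

*Step 3. Conclusion.* At stage $m$ we have $Y^2=z$. By ii), iv) and (3.5),
$$F(z)\le3EF(Y)-\operatorname{Ent}(Y^1)-\operatorname{Ent}(Y^3)\le3\big(EF(Y)-\operatorname{Ent}(\rho)\big)+3\sum_j\theta_j.$$
The expression in parentheses is $D(\rho\|\nu)$. ∎

PROOF OF THEOREM 2. List as $H_1,H_2,\dots$ those of the events $\{X_i<b_i\}$ and $\{X_i>c_i\}$ which have positive probability. Let $\xi_j$ be the indicator of whichever of $H_j$, $H_j^c$ is given by an upper half-space, and let $z_j$ be its value on $H_j^c$. Apply Lemma 3 to $(\xi_1,\dots,\xi_m)$ with $\rho=\nu$ and $\theta_j=3P(H_j)$. Condition (3.3) holds because $Ep_j=P(H_j)$. Let $m$ increase through the list. ∎

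PROOF OF THEOREM 1. Put $\varepsilon=1/18$. Call a box $B$ *thin* if $a(B)<\alpha/2$. Call it *settled* if for every $i$ there is a number $l_i$ with
$$\pi(x_i<l_i\mid B)\le\varepsilon,\qquad\pi(x_i>l_i+\delta\mid B)\le\varepsilon. \tag{3.6}$$

*Step 1. Finding a settled box.* Suppose that $B$ is not settled, and choose a coordinate $i$ for which no such $l_i$ exists. Let $l$ be the least number with $\pi(x_i\le l\mid B)\ge\varepsilon$. Then $\pi(x_i<l\mid B)\le\varepsilon$, and so $\pi(x_i>l+\delta\mid B)>\varepsilon$. The cut by $\{x_i>l+\delta\}$ has weight at least $\varepsilon^3$, and each part has $\pi$-measure at least $\varepsilon\pi(B)$.

Starting from $\mathbb R^k$, cut in this way every box which is neither thin nor settled. Suppose that all boxes left uncut at depths less than $T$ are thin. By (3.2), the boxes cut at each of these depths have total $\pi$-measure at least $\frac12$. Lemma 2 then gives
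$$T\cdot\tfrac12\cdot\tfrac\alpha2\cdot\varepsilon^3\le1/\alpha.$$
Hence there is a settled box $B$, which is not thin, at some depth $t\le4\varepsilon^{-3}\alpha^{-2}$. Since $\mu(B)\ge\alpha\pi(B)\ge\alpha\varepsilon^t$ and $\log18<4.2$,
$$\log\frac1{\mu(B)}\le\log\frac1\alpha+\frac{98000}{\alpha^2}. \tag{3.7}$$

*Step 2. Finding a cube.* Put $\mu'=\mu(\cdot\mid B)$, $\pi'=\pi(\cdot\mid B)$, and $\beta=\mu'(A)\ge\alpha/2$. Then $\mu'$ is totally positive and $\pi'=\mu'(\cdot\mid A)$. Thus Lemma 2 and (3.2) apply to $\mu',\pi',\beta$.

With the numbers $l_i$ of (3.6), list the half-spaces $\{x_i>l_i+2\delta\}$ and $\{x_i<l_i-\delta\}$ as $H_1,H_2,\dots$. The complement of their union is a cube $C$ of side $3\delta$. By (3.6), $\pi'(H_j')\ge1-\varepsilon$ for each $j$.

Fix $m$, and form a new tree by cutting every box of positive $\pi'$-measure at depth $j-1$ by $H_j$, for $j=1,\dots,m$. Choose a point according to $\pi'$, and let $B^j$ be the box at depth $j-1$ which contains it. Put
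$$p_j=\pi'(H_j\mid B^j),\qquad r_j=\pi'(H_j'\mid B^j),\qquad a_j=\mu'(A\mid B^j).$$
Lemma 2 says that $\sum_jE(a_jp_jr_j^2)\le1/\beta$.

Let $\Gamma_j$ be the event that $a_j\ge\beta/9$ and $r_j\ge\frac12$. Since $E(1-r_j)\le\varepsilon$, Markov's inequality and (3.2) give $P(\Gamma_j^c)\le2\varepsilon+\frac19=\frac29$. Moreover
$$\sum_jE(p_j1_{\Gamma_j})\le36/\beta^2.$$
Set $\theta_j=\min\{1,\ 9E(p_j1_{\Gamma_j})+2^{-j}\}$. If $\theta_j<1$, then $E\min(p_j/\theta_j,1)\le\frac29+\frac19$. If $\theta_j=1$, this expectation equals $\pi'(H_j)\le\varepsilon$. So (3.3) holds in both cases, and $\sum\theta_j\le324\beta^{-2}+1$.

Define $\xi_j$ and $z_j$ from $H_j$ as in the proof of Theorem 2. Let $\nu$ and $\rho$ be the laws of $(\xi_1,\dots,\xi_m)$ under $\mu'$ and $\pi'$. The variables $p_j$ above are then those of Lemma 3. Also $\rho\le\nu/\beta$, so $D(\rho\|\nu)\le\log(1/\beta)$. We apply Lemma 3 and let $m$ increase through the list, obtaining
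$$\log\frac1{\mu'(C)}\le3\log\frac1\beta+\frac{972}{\beta^2}+3.$$
Now $\mu(C)\ge\mu(B)\mu'(C)$ and $\beta\ge\alpha/2$. Together with (3.7) this gives
$$\log\frac1{Q_\mu(3\delta)}\le4\log\frac1\alpha+6+\frac{101888}{\alpha^2}\le\frac{400^2}{\alpha^2},$$
which is (2.2). ∎

**4. Proof of the corollaries and of Theorem 3.**

PROOF OF COROLLARY 1. Each set $\{s\le\varphi\le s+\delta/3\}$ is a $(\delta/3)$-antichain. The set $\{t\le\varphi\le t+L\}$ is covered by at most $4L/\delta$ of them. Apply Theorem 1 to each. ∎

PROOF OF COROLLARY 2. Suppose that the antichain $A$ contains no atom and that $\mu(A)>0$. Take a refining sequence of finite partitions into boxes which generates the Borel sets. By martingale convergence, for every $\eta\in(0,1)$ there is a box $B$ with $\mu(A\mid B)>1-\eta$. All atoms of $\mu(\cdot\mid B)$ lie outside $A$, and so have mass less than $\eta$. Theorem 1 gives $1-\eta\le400(\log1/\eta)^{-1/2}$, which is false for small $\eta$.

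For the second statement, note that the sequences whose series converge to a given number form a Borel antichain. If $X$ has no atom, this set is null. The converse is immediate. ∎

PROOF OF THEOREM 3. The suprema in question are measurable, since each class has a smallest and a largest set with a given trace on the sample, and these are explicit combinations of orthants and sample points. After an increasing homeomorphism in each coordinate, we may take the underlying space to be $(0,1)^k$.

Let $\mu^r$ be the law obtained by rounding each coordinate up to a multiple of $1/r$. Let $g$ be the mass function of its first $j$ coordinates. By (2.1), if $x\le y$ are possible values of the first $j-1$ coordinates and $s\le t$, then
$$g(x,t)\,g(y,s)\le g(x,s)\,g(y,t).$$
Thus the conditional law of the $j$th coordinate increases stochastically with the preceding coordinates. Successive conditional quantiles therefore define an increasing Borel map $T^r:(0,1)^k\to[0,1]^k$ which carries $\lambda$ to $\mu^r$.

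A bounded sequence of increasing functions on the cube has a subsequence which converges almost everywhere. Let $T$ be the coordinatewise upper limit along such a subsequence. Then $T$ is increasing and Borel, and it carries $\lambda$ to $\mu$. Its values lie in $(0,1)^k$, because a coordinate equal to $0$ or $1$ at one point would have that value on a set of positive volume.

Realize the sample from $\mu$ as the image under $T$ of a sample from $\lambda$. Then
$$\mu_n(A)-\mu(A)=\lambda_n(T^{-1}A)-\lambda(T^{-1}A),$$
and $T^{-1}A$ is a lower layer whenever $A$ is one. Hence $\Delta_n(\mu)\le\Delta_n(\lambda)$, and the right side tends to zero almost surely by Blum's theorem.

Suppose finally that the marginals of $\mu$ are continuous, and that $u_i<v_i$ for all $i$. Then $T_j(u)<T_j(v)$ for every $j$, since otherwise $T_j$ would be constant on a box of positive volume. Thus $T^{-1}$ also preserves $\mathfrak A_1$, and the same argument applies. ∎

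Total positivity cannot be weakened to association in Theorem 1 or Theorem 3. Take a Poisson process of rate one on $(0,1)$ and an independent uniform variable $U$. Let $X$ be the sum of the vectors $(t,1-t)$ over the points $t$ of the process, and let $X=(U-1,U-1)$ if there are no points. This vector is an increasing function of the process and of $U$, and hence is associated. It has no atoms, yet it spreads mass $1/e$ uniformly on a segment of the line $x_1+x_2=1$.

Theorem 3, unlike Theorem 1, does not extend to $k=\infty$. For infinite sequences of fair coins, the lower layer generated by a finite sample is almost surely null.

We have not tried to make the constants small. When $\delta=0$ and $Q_\mu(0)\to0$, it seems likely that fair coin tossing is asymptotically extremal among all totally positive laws, so that $400$ could be replaced by $\sqrt{2/\pi}+o(1)$. We have not proved this.
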